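# Optimal Model Protection for Arbitrary Multi-Task Learners

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multi-task learning (MTL), the model given to one task can disclose the models and data of other tasks. Existing remedies are designed for one kind of shared structure at a time. We determine the cost of protecting an arbitrary MTL method on heterogeneous tasks with convex risks. Suppose that a learner outputs $d$-dimensional models, uses $k$ helper tasks, and misses its target risk with probability at most $e^{-L}$. We turn it into an $(\epsilon,\delta)$-model-protected algorithm that comes within $\alpha$ of the same target using
$$O\!\left(\frac{k^2\,d\,\log(1/\delta)}{L\,\epsilon^2\alpha^2}\right)$$
tasks. For $L$ up to a constant fraction of $k$ and polynomially small $\delta$, this is optimal up to a constant factor, in every dimension when $\alpha$ is fixed and for every small $\alpha$ in high dimension. Protection can therefore square the number of tasks. The cost is only linear for learners with the usual exponential confidence, including empirical risk minimization under any structural constraint. For linear predictors, the factor $d$ disappears. With $\delta=0$, no number of tasks suffices in general. The transformation makes $m^2e^{O(L)}$ calls to the learner on $m$ tasks, in expectation.

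## 1 Introduction

Multi-task learning (MTL) trains related tasks jointly, so that each can use information held by the others. Single-task learning (STL) gives up this benefit, but it also reveals nothing across tasks. When a task is a patient or a hospital, its entire dataset and the model fitted to it are sensitive. Liang et al. [1] formulated the resulting problem as *model-protected multi-task learning* (MP-MTL): the models of all other tasks, taken together, should be differentially private with respect to any one task.

They treated low-rank and group-sparse structure by perturbing a covariance matrix, and left other MTL approaches to future work. They also noted that sample-and-aggregate [3], the standard way to privatize an arbitrary algorithm, has no immediate extension to heterogeneous tasks. This leaves a basic question: *if some method learns well from $k$ tasks, how many tasks are needed to do equally well with model protection?*

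A first answer is of order $k^2$. Divide the $m$ tasks into $m/k$ groups, train every task once with each group, and average its models. Replacing one task can alter one group's contribution to all $m$ models. The noise must therefore have order $\sqrt m\cdot k/m$ per coordinate, which is small only when $m\gg k^2$. We show that, for some learning problems, no private algorithm does better.

Our main result is that a learner with failure probability $e^{-L}$ saves exactly a factor of order $L$. The algorithm has two ingredients:

1. It runs the learner on the subsets of a *pool* of helper tasks, and forms an entropy-regularized average of the resulting model matrices that has small norm. If a new helper moves this average far, it must lower the optimal value substantially.
2. It samples the pool with a probability that increases exponentially with that optimal value.

Influential helpers are thus unlikely to be in the pool, and this small probability cancels their Gaussian privacy loss. The two steps increase the probability of any helper set by a factor of at most $e^{L/2}$, which the learner can tolerate.

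Our contributions are the following.

- We give a black-box MP-MTL framework whose privacy holds for all learners and all data, and whose utility guarantee holds for every fixed collection of tasks (Theorems 1 and 2).
- We determine the optimal number of tasks (Theorems 3 and 4). The lower bound applies to all private algorithms, including those designed for the problem at hand.
- We obtain a linear, dimension-free overhead for constrained empirical risk minimization with linear predictors. This includes the low-rank and group-sparse structures of [1] (Corollary 1).

Section 2 reviews related works, and Section 3 states the problem. Section 4 presents the framework and its analyses, and Section 5 concludes. All proofs are in the supplemental materials.

## 2 Related Works

### 2.1 Privacy-preserving MTL Approaches

Liang et al. [1] share a covariance matrix perturbed by Wishart noise. The support of this release depends on the data, so the release is not $(\epsilon,0)$-private. This is a known defect of Wishart perturbation [8], and our results do not use it. Later methods treat shared representations [4], mean regularization [5] and combined global and local parameters [6]. They publish a private summary, or *billboard*, from which each task computes its model.

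The closest work is that of Aliakbarpour et al. [7]. In their *indexed mean estimation* problem, each task wants one coordinate of a common mean. Separate noisy answers need a number of tasks independent of the length of that mean, whereas a billboard needs a number that grows with it. A universal transformation therefore cannot rely on a billboard. Their bounds concern specific problems; our lower bound builds on their example.

### 2.2 Related Works of Differential Privacy

***Joint differential privacy.*** The MP-MTL constraint is the joint differential privacy of Kearns et al. [2]. They already use the fact that $m$ outputs of sensitivity $O(1/m)$ can be released with vanishing noise. The same balance appears in private prediction [9], and gives a quadratic sample bound in private everlasting prediction [10]. Our baseline in Section 4.6 applies this known idea.

***Stability and sampling.*** We use stability from strong convexity [11] and exponential weighting [12]. Our observation that one additional bundle of tasks at most doubles a weight resembles the analysis of LabelBoost [13]. Blanc [14] obtained square-root savings from subsampling under an average-case notion of stability. We need a guarantee for every task and every input.

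***Fingerprinting.*** Our lower bound uses the fingerprinting method [15, 16]. Repeating records to obtain the dependence on $\log(1/\delta)$ is due to Steinke and Ullman [17].

### 2.3 Methods that Privately Evaluate a Black Box

Improvements on sample-and-aggregate have been studied for real-valued functions [18, 19] and for high-dimensional functions [20]. In particular, Steinke and Steinke [19] use more evaluations, and a union bound over their failures, to save data. Robust estimators can also be made private [21, 22]. These methods produce one public output. In MTL there are $m$ outputs, and each task is both a source of training data and a private query that enters the computation for every group.

## 3 Preliminaries and the Proposed Problem

| Symbol | Meaning |
|---|---|
| $[m]$, $[-i]$ | $\{1,\dots,m\}$, and this set without $i$ |
| $\mathbb B$ | Euclidean unit ball of $\mathbb R^d$ |
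| $\lVert\cdot\rVert$ | Euclidean or Frobenius norm |
| $\lVert\cdot\rVert_{\rm op}$, $\lVert\cdot\rVert_*$, $\lVert\cdot\rVert_{2,1}$ | spectral norm, trace norm, sum of row norms |
| $C$ | a sufficiently large absolute constant |

Logarithms are natural and all maps are measurable. Unless stated otherwise, $\epsilon,\alpha\in(0,1]$, $\delta\in(0,1/2]$, and $1\le L\le k$ are integers.

A task is a pair $(z,R)$. The *record* $z\in\mathcal Z$ contains its whole dataset and any model trained from it. The *risk* $R:\mathbb B\to[0,2]$ is convex and $1$-Lipschitz. A trusted curator receives the records, but not the risks, and sends each task its own model $\hat w_i$.

**Definition 1 (MP-MTL [1, 2]).** An algorithm is $(\epsilon,\delta)$-MP-MTL if, for every $i$, every two inputs that differ only in $z_i$, and every event $S$, the corresponding output laws satisfy
$$\mathbb P(\hat w_{[-i]}\in S)\le e^\epsilon\,\mathbb P'(\hat w_{[-i]}\in S)+\delta.$$

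An *environment* $G$ is a distribution over tasks. A *learning problem* is a family of environments, each with a target risk $r(G)\ge0$. Tasks from one environment may have entirely different risks and optimal models.

**Definition 2 (Learner).** A *$k$-helper learner* is a map $a:\mathcal Z\times\mathcal Z^k\to\mathbb B$. Its *transfer risk* with helpers $z_{1:k}$ is
$$\mathbb E_{(z,R)\sim G}\,R\big(a(z;z_{1:k})\big).$$
A problem is *$(k,L)$-learnable* if there is a learner $a$ such that, in every environment $G$ of the problem, the transfer risk exceeds $r(G)$ with probability at most $e^{-L}$ over i.i.d. helpers from $G$.

Any MTL algorithm defines a learner: train $z$ jointly with the helpers and keep the model for $z$. A randomized learner can be replaced by its mean output, which does not increase its transfer risk.

**Definition 3 (Task complexity of model protection).** Let $m^*=m^*(k,L,d,\epsilon,\delta,\alpha)$ be the least $m$ with the following property. Every $(k,L)$-learnable problem has an $(\epsilon,\delta)$-MP-MTL algorithm with outputs in $\mathbb B$ that, on $m$ i.i.d. tasks from any of its environments $G$, satisfies
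$$\mathbb E\,\frac1m\sum_{i=1}^mR_i(\hat w_i)\le r(G)+\alpha. \tag{1}$$

We will compare $m^*$ with
$$M=\frac{k^2\,d\,\log(1/\delta)}{L\,\epsilon^2\alpha^2}.$$

An important special case is *linear prediction*, where $R(w)=\mathbb E\,\phi(\langle w,x\rangle,y)$ with $\|x\|\le1$. Here $\phi(\cdot,y)$ is convex and $1$-Lipschitz on $\mathbb R$, and maps $[-1,1]$ into $[0,2]$. In this case we also allow outputs outside $\mathbb B$.

## 4 Methodology

### 4.1 The General Framework

We use the parameters
$$N=\Big\lceil\frac{80L}{\epsilon}\Big\rceil,\qquad B=\Big\lfloor\frac{m}{N\lceil k/L\rceil}\Big\rfloor,\qquad p=\frac\epsilon{10},\qquad q=\frac p{1-p},$$
$$\theta=\frac{L}{10m},\qquad \ell=\log\frac4\delta,\qquad \sigma=\frac1B\sqrt{\frac\ell\theta}.$$
We assume $m\ge162k/\epsilon$, which ensures $B\ge1$. A *bundle* consists of $\lceil k/L\rceil$ tasks, and a *block* consists of $N$ bundles.

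For an ordered $k$-tuple $T$ of distinct tasks, let $W(T)\in\mathbb R^{d\times m}$ have columns $a(z_i;z_T)$, $i\in[m]$. For a set $U\subseteq[N]$ of at least $L$ bundles in block $b$, let $W_b(U)=W(T)$, where $T$ lists the first $k$ tasks in those bundles. If $|U|<L$, put $W_b(U)=0$.

For a *pool* $A\subseteq[N]$, let $u_A$ be the uniform distribution on the subsets of $A$. Over distributions $\pi$ on these subsets, minimize the strictly convex function
$$J_{b,A}(\pi)=\theta\,\big\|\mathbb E_{U\sim\pi}W_b(U)\big\|^2+\mathrm{KL}(\pi\,\|\,u_A). \tag{2}$$
Write $\pi_{b,A}$ for the minimizer and $\psi_b(A)$ for the minimum. The *stabilized average* is $F_b(A)=\mathbb E_{U\sim\pi_{b,A}}W_b(U)$.

---

**Algorithm 1: Black-box MP-MTL**

**Input:** records $z_1,\dots,z_m$, a $k$-helper learner $a$, and $L,\epsilon,\delta$.

1. Order the tasks uniformly at random and form $B$ disjoint blocks. Leftover tasks receive models but do not act as helpers.
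2. Independently for each block $b$, sample a pool $A_b$ with $\mathbb P(A_b=A)\propto q^{|A|}e^{\psi_b(A)}$.
3. Compute $\overline W=\frac1B\sum_{b=1}^BF_b(A_b)$, with columns $\bar w_i$.
4. Send task $i$ the projection onto $\mathbb B$ of $\bar w_i+\sigma g_i$, with independent $g_i\sim\mathcal N(0,I_d)$. For linear prediction, omit the projection.

---

**Remark 1.** Step 2 can be carried out by rejection sampling. Include each bundle in $A$ independently with probability $p$, and accept with probability $e^{\psi_b(A)-L/10}$. Since $0\le\psi_b\le L/10$, at most $e^{L/10}$ trials are needed on average. A trial makes at most $m\,\mathbb E2^{|A|}\le me^{8.1L}$ calls to $a$ in expectation and solves (2) once. The expected total is at most $m^2e^{9L}$ calls. We assume that (2) is solved exactly.

### 4.2 Instantiations of the Framework

Guarantees in MTL usually concern the average risk of the training tasks. Suffix averaging, as used by Aden-Ali et al. [23], converts them to the form of Definition 2. Call an MTL algorithm $\mathcal A$ *symmetric* if permuting its inputs permutes its outputs in the same way. For even $k$, define
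$$a(z;z_{1:k})=\frac2k\sum_{t=k/2+1}^{k}\mathcal A(z_1,\dots,z_{t-1},z)_t. \tag{3}$$

**Proposition 1.** *Let $\mathcal A$ be symmetric, with outputs in $\mathbb B$. Suppose that for each $t\in(k/2,k]$, its average risk on $t$ i.i.d. tasks exceeds $r$ with probability at most $\beta$. Then the transfer risk of (3) exceeds $r+\alpha$ with probability at most $k\beta/2+2e^{-\alpha^2k/16}$.*

Our main instantiation is empirical risk minimization for linear prediction. Each record contains $n$ i.i.d. examples from its task, which define an empirical risk $\widehat R_i$. On $t$ tasks, $\mathcal A$ solves
$$\min_{W\in\mathcal W_t}\ \frac1t\sum_{i=1}^t\widehat R_i(w_i), \tag{4}$$
where $\mathcal W_t\subseteq\mathbb B^t$ is compact and invariant under column permutations. It need not be convex. Ties are broken symmetrically, for example by random labels attached to the records. Low-rank and group-sparse structure correspond to the constraints $\|W\|_*\le\sqrt{st}$ and $\|W\|_{2,1}\le\sqrt{st}$, respectively, where $s$ is the rank or the number of shared features.

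### 4.3 Privacy Guarantees

**Theorem 1.** *For every learner $a$, Algorithm 1 is $(\epsilon,\delta)$-MP-MTL.*

In particular, an overoptimistic choice of $L$ can harm utility but cannot harm privacy.

### 4.4 Utility Analyses

The first guarantee makes no distributional assumption.

**Theorem 2 (Fixed tasks).** *Fix any records, any convex function $\Phi:\mathbb B^m\to[0,2]$, and $r\ge0$. Let $\beta$ be the probability that $\Phi(W(T))>r$ for a uniformly random ordered $k$-tuple $T$ of distinct tasks. Then*
$$\mathbb E\,\Phi(\overline W)\le r+2e^{L/2}(\beta+e^{-L}),\qquad \sigma\le\frac{1025\,k\sqrt{\log(4/\delta)}}{\epsilon\sqrt{mL}}.$$
*Step 4 increases the expected risk of each task by at most $\sigma\sqrt d$, and by at most $\sigma$ for linear prediction.*

The algorithm does not know $\Phi$. The bound on $\overline W$ therefore holds simultaneously for the average risk, the worst risk among groups of tasks, and any other convex criterion with this range.

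**Theorem 3 (Upper bound).** *Suppose that $a$ shows a problem to be $(k,L)$-learnable, with $L\ge2\log(24/\alpha)$. Then Algorithm 1 satisfies (1) whenever $m\ge CM$. For linear prediction, $m\ge CM/d$ suffices.*

For (4), let each task have a reference model $w^*$ determined by its data distribution, with mean risk $r^*$ over the environment. Assume that $(w_1^*,\dots,w_t^*)\in\mathcal W_t$ almost surely. The usual non-private bound on the expected average risk is $r^*+\eta$, where
$$\eta=\max_{k/2<t\le k}\ \mathbb E\sup_{W\in\mathcal W_t}\frac1t\sum_{i=1}^t\big(R_i(w_i)-\widehat R_i(w_i)\big).$$

**Corollary 1 (Linear overhead).** *Let $k\ge C\alpha^{-2}\log(2/\alpha)$ be even. Apply Algorithm 1 to (3) and (4), with $L=\lfloor\alpha^2k/72\rfloor$. Its expected average risk is at most $r^*+\eta+3\alpha$ whenever*
$$m\ge\frac{Ck\log(1/\delta)}{\epsilon^2\alpha^4}.$$
*The low-rank constraint admits reference models in any fixed $s$-dimensional subspace. The group-sparse constraint admits those supported on any fixed $s$ features. In both cases, with $\Sigma=\mathbb E\,xx^{\mathsf T}$ taken over tasks and examples,*
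$$\eta\le2\sqrt{\frac sn\Big(\|\Sigma\|_{\rm op}+\sqrt{6/k}\Big)}.$$

The number of tasks in this corollary does not depend on $d$. For comparison, the optimization-error analysis for the low-rank case in [1] assumes that $m$ has order at least $d^2\log^2(d)/\epsilon^2$.

### 4.5 Optimality of the Number of Tasks

**Theorem 4 (Lower bound).** *Let $L\le k/C$, $\alpha\le1/64$, and $\delta\le M^{-6}$. Then*
$$m^*\ge\frac{k^2d\log(1/\delta)}{C\,L\,\epsilon^2}.$$
*If also $d\ge2\log(1/\delta)/\alpha^2$, then $m^*\ge M/C$.*

In the common range of Theorems 3 and 4, we therefore have
$$m^*=\Theta\!\left(\frac{k^2\,d\,\log(1/\delta)}{L\,\epsilon^2\alpha^2}\right)$$
whenever $\alpha$ is fixed or $d\ge2\log(1/\delta)/\alpha^2$. As $L$ grows from a constant to a constant fraction of $k$, the cost falls from quadratic to linear in $k$.

The condition $\delta\le M^{-6}$ holds for all sufficiently small $\delta$, and a pure guarantee implies every approximate one. Letting $\delta\to0$ gives the following.

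**Corollary 2.** *For $L\le k/C$ and $\alpha\le1/64$, we have $m^*(k,L,d,\epsilon,0,\alpha)=\infty$.*

### 4.6 Baseline MP-MTL Constructed by Sample-and-Aggregate

For $m\ge k$, form $B_0=\lfloor m/k\rfloor$ disjoint $k$-tuples $T_b$. Average the matrices $W(T_b)$ and apply Step 4 with noise level $\sigma_0=4\sqrt{m\ell}/(\epsilon B_0)$. This takes at most $m^2/k$ calls to the learner.

**Proposition 2.** *The baseline is $(\epsilon,\delta)$-MP-MTL. If the expected transfer risk of $a$ is at most $r(G)$, it satisfies (1) whenever $m\ge Ck^2d\log(1/\delta)/(\epsilon\alpha)^2$. The lower bounds of Theorem 4 with $L=1$ also hold for this class of learners.*

Thus, in the regimes where Theorem 4 is tight, plain sample-and-aggregate is optimal if only the expected risk is controlled.

## 5 Conclusions

Every MTL method with bounded models and convex Lipschitz risks can be made model-protected, whatever structure its tasks share. The optimal worst-case cost depends on the method through $k^2/L$, so the confidence of the non-private learner decides whether protection has quadratic or linear cost.

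Three questions remain. Our transformation takes time exponential in $L$, and we do not know whether the same bound can be attained in polynomial time. We have not determined the optimal dependence on $\alpha$ in low dimension. Finally, our constants are large, and a practical version would need to reduce them.

---

# Supplemental Materials

## A Properties of Differential Privacy

**Property 1 (Gaussian shift).** *Let $\nu,\nu'$ be Gaussian laws with covariance $\sigma^2I$ whose means are at distance at most $t\sigma$. For every event $S$ and every $\ell>0$,*
$$\nu(S)\le e^{t^2/2+t\sqrt{2\ell}}\,\nu'(S)+e^{-\ell}.$$

Indeed, at distance exactly $t\sigma$, the log-likelihood ratio under $\nu$ has law $\mathcal N(t^2/2,t^2)$.

**Property 2 (Group privacy).** *If two inputs to an $(\epsilon,\delta)$-MP-MTL algorithm differ in $N_0$ records, then every event $S$ concerning the outputs of the other tasks satisfies $\mathbb P(S)\le e^{\epsilon N_0}(\mathbb P'(S)+N_0\delta)$.*

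This follows by changing one record at a time.

## B Lemmas for the Stabilized Average

Fix a block and drop the subscript $b$. Lemmas 1 and 2 use only $\theta\|W(U)\|^2\le L/10$. They therefore remain valid if one column is deleted from every $W(U)$.

**Lemma 1.** *We have $0\le\psi(A)\le L/10$ and $\pi_A\le e^{4L/10}u_A$. For every distribution $\pi$ on the subsets of $A$,*
$$J_A(\pi)-\psi(A)=\theta\|\mathbb E_\pi W-F(A)\|^2+\mathrm{KL}(\pi\|\pi_A). \tag{5}$$

*Proof.* The bounds on $\psi$ follow from $J_A\ge0$ and $J_A(u_A)\le L/10$. The minimizer has full support, because $x\log x$ has slope $-\infty$ at zero. The first-order condition gives
$$\pi_A(U)=Z^{-1}u_A(U)\exp\big(-2\theta\langle F(A),W(U)\rangle\big)$$
for a normalizing constant $Z$. The exponent lies in $[-2L/10,2L/10]$, which proves the density bound. Substituting this expression into (2) gives
$$J_A(\pi)=\theta\|\mathbb E_\pi W-F(A)\|^2+\mathrm{KL}(\pi\|\pi_A)-\theta\|F(A)\|^2-\log Z.$$
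Subtracting the value at $\pi_A$ proves (5). ∎

**Lemma 2 (Adding a bundle).** *For $j\notin A$ and $A^+=A\cup\{j\}$,*
$$e^{\psi(A^+)}\le2e^{\psi(A)}\exp\big(-\theta\|F(A^+)-F(A)\|^2\big).$$

*Proof.* Regard $\pi_A$ as a distribution on the subsets of $A^+$. There are twice as many such subsets, so $J_{A^+}(\pi_A)=\psi(A)+\log2$. Apply (5) for $A^+$ with $\pi=\pi_A$. ∎

**Lemma 3 (Deleting a column).** *Let $J^\circ,\pi^\circ,\psi^\circ,F^\circ$ be defined after deleting column $i$ from every $W(U)$, keeping the same $\theta$. Then*
$$0\le\psi(A)-\psi^\circ(A)\le\theta,\qquad \|F(A)_{[-i]}-F^\circ(A)\|^2\le\theta/2.$$

*Proof.* Let $w_i(U)\in\mathbb B$ be the deleted column. Then $J_A(\pi)-J^\circ_A(\pi)=\theta\|\mathbb E_\pi w_i\|^2\in[0,\theta]$, which gives the first claim.

Put $D=\|F(A)_{[-i]}-F^\circ(A)\|$ and $v=\|\pi_A-\pi_A^\circ\|_1$. Apply (5) to $J_A$ at $\pi_A^\circ$ and to $J_A^\circ$ at $\pi_A$. Adding the two identities and using Pinsker's inequality gives
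$$2\theta D^2+v^2\le\theta\big(\|\mathbb E_{\pi_A^\circ}w_i\|^2-\|\mathbb E_{\pi_A}w_i\|^2\big)\le2\theta v.$$
The second claim follows because $2\theta v-v^2\le\theta^2$. ∎

## C Proof of Results in the Main Text

### C.1 Proof of Proposition 1

Draw $k$ i.i.d. tasks and put $V_t=R_t(\mathcal A(z_{1:t})_t)\in[0,2]$. Let $\rho_t$ be the conditional mean of $V_t$ given the first $t-1$ tasks. By convexity, the transfer risk of (3) is at most the average of $\rho_t$ over $t\in(k/2,k]$.

Let $I_t$ be the average risk of $\mathcal A$ on the first $t$ tasks. Let $\mathcal F_t$ be generated by the multiset of those tasks together with tasks $t+1,\dots,k$. These fields increase as $t$ decreases. By symmetry, $V_t$ is $\mathcal F_{t-1}$-measurable and $\mathbb E[V_t\mid\mathcal F_t]=I_t$.

Thus $\rho_t-V_t$ is a martingale difference sequence, and so is $V_t-I_t$ in reverse order. Each has conditional range of length at most $2$. By the Azuma–Hoeffding inequality, each of the two averages over $t\in(k/2,k]$ exceeds $\alpha/2$ with probability at most $e^{-\alpha^2k/16}$. Finally, some $I_t$ exceeds $r$ with probability at most $k\beta/2$. ∎

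### C.2 Proof of Theorem 1

Fix a task $i$. Condition on the random order, which is independent of the data. Projection acts on each column separately, so it suffices to consider the noisy columns $[-i]$ before projection. Let $P$ be their law. We remove the two roles of task $i$ in turn.

*Step 1: the task as a recipient.* Let $P^\circ$ be the law obtained when column $i$ is deleted from every $W_b(U)$. Each block contains at least $80k/\epsilon$ tasks and $L\le k$, so $B\theta\le\epsilon/800$.

By Lemma 3, the probabilities of $(A_1,\dots,A_B)$ in the two runs differ by a factor of at most $e^{B\theta}$. Given the pools, the Gaussian means are at distance at most $\sqrt\theta=t\sigma$, where $t=B\theta/\sqrt\ell$. Since $\ell\ge1$, we have $t^2/2+t\sqrt{2\ell}\le2B\theta$. Property 1 gives
$$P(S)\le e^{\epsilon/200}P^\circ(S)+\delta/4,\qquad P^\circ(S)\le e^{\epsilon/200}P(S)+\delta/4. \tag{6}$$

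*Step 2: the task as a helper.* If $i$ is a leftover task, put $Q=P^\circ$. Otherwise $i$ lies in bundle $j$ of some block $b$, and we let $Q$ be $P^\circ$ conditioned on $j\notin A_b$. In either case, $Q$ does not depend on $z_i$. We claim that
$$Q(S)\le(1+2q)P^\circ(S),\qquad P^\circ(S)\le(1+2eq)Q(S)+2q\cdot\delta/4. \tag{7}$$

Only the second case needs proof. Put $\omega(A)=q^{|A|}e^{\psi_b^\circ(A)}$, and let $\nu_A$ be the output law given $A_b=A$. For $j\notin A$, put
$$t_A=\frac{\|F_b^\circ(A^+)-F_b^\circ(A)\|}{B\sigma}.$$
Since $\theta B^2\sigma^2=\ell$, Lemma 2 gives
$$\omega(A^+)\le2q\,\omega(A)\,e^{-\ell t_A^2}. \tag{8}$$
Hence $\mathbb P(j\notin A_b)\ge1/(1+2q)$, which proves the first part of (7).

Apply Property 1 conditionally on the other pools, which are independent of $A_b$. Since $t\sqrt{2\ell}\le1+\ell t^2/2$ and $\ell\ge1$, we obtain
$$e^{-\ell t_A^2}\,\nu_{A^+}(S)\le e\,\nu_A(S)+\delta/4. \tag{9}$$
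This holds however large $t_A$ is. With all sums taken over $A\not\ni j$, (8) and (9) give
$$P^\circ(S)\le\frac{\sum\omega(A)\nu_A(S)+\sum\omega(A^+)\nu_{A^+}(S)}{\sum\omega(A)}\le Q(S)+2q\big(eQ(S)+\delta/4\big).$$
This proves (7).

*Step 3: comparing neighbors.* An input that differs only in $z_i$ gives laws $P'$ and $P'^\circ$, with the same $Q$. Apply (6) and (7) along the chain $P,P^\circ,Q,P'^\circ,P'$. Since $q\le\epsilon/9$, the multiplicative factor is at most
$$e^{\epsilon/100}(1+2eq)(1+2q)\le e^{\epsilon}.$$
The additive term is at most $(1+2qe^{\epsilon/200}+e^\epsilon)\delta/4\le\delta$. ∎

### C.3 Proof of Theorem 2

Fix a block. Draw $A_b$ as in the algorithm, and then draw $U\sim\pi_{b,A_b}$. Compare this with a reference experiment in which each bundle enters $A$ independently with probability $p$, and $U\sim u_A$. By Lemma 1, for every order of the tasks, the likelihood ratio between the two experiments is at most $e^{L/10}e^{4L/10}=e^{L/2}$.

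In the reference experiment, $|U|$ is binomial with mean $Np/2\ge4L$. Chernoff's bound gives $\mathbb P(|U|<L)\le e^{-9L/8}\le e^{-L}$. Moreover, $U$ is independent of the random order. Given $|U|\ge L$, its first $k$ tasks are therefore a uniformly random ordered $k$-tuple. It follows that, in the actual experiment,
$$\mathbb P\big(\Phi(W_b(U))>r\big)\le e^{L/2}(\beta+e^{-L}).$$
Jensen's inequality, applied over $U$ and over the blocks, proves the bound on $\mathbb E\Phi(\overline W)$.

A block has at most $(81L/\epsilon)(2k/L)=162k/\epsilon$ tasks. Hence $B\ge\epsilon m/(324k)$, and the bound on $\sigma$ follows from $324\sqrt{10}<1025$.

Projection onto $\mathbb B$ does not increase the distance to $\bar w_i$, so Step 4 costs at most $\sigma\mathbb E\|g_i\|\le\sigma\sqrt d$. For linear prediction it costs at most $\sigma\mathbb E|\langle g_i,x\rangle|\le\sigma$. ∎

### C.4 Proof of Theorem 3

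Let $\Phi(W)=m^{-1}\sum_iR_i(w_i)$ and $r=r(G)+\alpha/2$. Under either hypothesis on $m$, taking $C$ large ensures that $m\ge162k/\epsilon$, $2k/m\le\alpha/4$ and $(m-k)\alpha^2/32\ge L$.

Fix a tuple $T$. Its transfer risk exceeds $r(G)$ with probability at most $e^{-L}$. Given the helpers, the risks $R_i(a(z_i;z_T))$ for $i\notin T$ are i.i.d. in $[0,2]$, with the transfer risk as their mean. By Hoeffding's inequality, their average exceeds this mean by more than $\alpha/4$ with probability at most $e^{-L}$. The helpers themselves contribute at most $2k/m$ to $\Phi$.

The quantity $\beta$ in Theorem 2 therefore has expectation at most $2e^{-L}$ over the tasks. Consequently,
$$\mathbb E\Phi(\overline W)\le r(G)+\alpha/2+6e^{-L/2}\le r(G)+3\alpha/4.$$
By Theorem 2, Step 4 adds at most $\alpha/4$ in both cases. ∎

### C.5 Proof of Corollary 1

Let $D_t$ be the supremum in the definition of $\eta$. The average risk of (4) is at most $t^{-1}\sum_i\widehat R_i(w_i^*)+D_t$. This quantity has mean at most $r^*+\eta$, and replacing one task changes it by at most $6/t$. By McDiarmid's inequality, it exceeds $r^*+\eta+\alpha$ with probability at most $e^{-\alpha^2t/18}\le e^{-\alpha^2k/36}$.

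By Proposition 1, the transfer risk exceeds $r^*+\eta+2\alpha$ with probability at most $ke^{-\alpha^2k/36}\le e^{-L}$. The hypothesis on $k$ also gives $L\ge2\log(24/\alpha)$. Theorem 3 now proves the first claim.

The claims about reference models follow from the Cauchy–Schwarz inequality. To bound $\eta$, we follow the approach of [24]. Since $\|W\|_*\le\|W\|_{2,1}$, it suffices to treat the trace norm. Let $V$ have columns $v_i=\sum_{j=1}^n\xi_{ij}x_{ij}$, where the $\xi_{ij}$ are independent uniform signs. Symmetrization, contraction and norm duality give
$$\mathbb ED_t\le\frac{2\sqrt{st}}{nt}\,\mathbb E\|V\|_{\rm op}.$$
The columns are i.i.d., with $\mathbb Ev_iv_i^{\mathsf T}=n\Sigma$ and $\mathbb E\|v_i\|^4\le3n^2$. Hence $\mathbb E\|VV^{\mathsf T}-nt\Sigma\|^2\le3tn^2$, and
$$\mathbb E\|V\|_{\rm op}^2\le nt\|\Sigma\|_{\rm op}+n\sqrt{3t}.$$
Using $t>k/2$ completes the proof. ∎

### C.6 Proof of Theorem 4

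Put $\tau=\sqrt{2\log(1/\delta)}$. We treat two cases together.

- *Case I:* $d$ is arbitrary. Put $\varrho=1$.
- *Case II:* $d\ge\tau^2/\alpha^2$ and $\alpha\le10^{-7}$. Put $\varrho=10^4\alpha$.

For $\alpha>10^{-7}$, the second claim of the theorem follows from the first. It therefore suffices to show, in both cases, that
$$m^*>m_0:=10^{-8}\,\frac{k^2d\,\tau^2}{L\epsilon^2\varrho^2}.$$

Suppose otherwise. By running an algorithm on disjoint groups, every multiple of $m^*$ has the property in Definition 3. Choose such a multiple $m\in[m_0/2,m_0]$, and note that $m\le M$. Set
$$\gamma=\frac{4L}k,\qquad H=\Big\lceil\frac{32\epsilon m}{k\tau^2}\Big\rceil.$$
For $k/L\ge10^7$, the quantity inside the ceiling is at least one, and
$$H\le\frac{64\epsilon m}{k\tau^2},\qquad HL\le m,\qquad \gamma\le\frac1{80},\qquad m^2\sqrt\delta\le\frac1M. \tag{10}$$

*Step 1: the problem.* There are $L$ clusters, each with $H$ *sources*. Let $J$ be a large integer. For each cluster $c$, draw $\mu^c$ uniformly from $[-1,1]^{J\times d}$. Given $\mu^c$, draw sources $x^{c,1},\dots,x^{c,H}\in\{\pm1\}^{J\times d}$ with independent entries and mean $\mu^c$.

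These objects define an environment as follows. A task has a uniform cluster $c$ and a uniform index $j\in[J]$. With probability $\gamma$ it is *informed*, and holds a uniformly chosen source of its cluster. Its record consists of $c$, $j$ and that source, if any. Writing a subscript $j$ for the $j$th row, its risk is
$$R(w)=32\alpha\big(1-\langle w,u\rangle\big)+\tfrac12\operatorname{dist}(w,K),$$
where
$$u=\mu_j^c/\sqrt d,\qquad K=\operatorname{conv}\big\{0,\ x_j^{c,1}/\sqrt d,\dots,x_j^{c,H}/\sqrt d\big\}.$$
This risk is convex and $1$-Lipschitz, with values in $[0,2]$.

The problem consists of the environments in which $\langle x^{c,h},\mu^c\rangle\ge Jd/4$ for all $c,h$. Its target risk is $28\alpha$. Each entry contributes $1/3$ to this inner product in expectation. We can therefore choose $J\ge m^2/\sqrt\delta$ so large that the random environment belongs to the problem with probability at least $1-\alpha/2$.

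*Step 2: the problem is $(k,L)$-learnable.* The learner looks for the first informed helper in the task's cluster, and outputs row $j$ of its source divided by $\sqrt d$. If there is no such helper, it outputs $0$. Its output always lies in $K$.

The probability that at least half of the clusters have no informed helper is at most $2^L(1-\gamma/2)^k\le e^{-L}$. Otherwise, the mean of $\langle w,u\rangle$ over a new task is at least $1/8$, and the transfer risk is at most $28\alpha$.

By the choice of $m$, there is a private algorithm satisfying (1) for this problem. Averaged over the random environment, its expected average risk is at most $30\alpha$. For per-task quantities $X_i$, write
$$\operatorname{Avg}[X]=\mathbb E\,\frac1m\sum_{i\text{ uninformed}}X_i.$$
Both terms of the risk are nonnegative, so
$$\operatorname{Avg}\langle\hat w,u\rangle\ge\frac1{16}-\gamma\ge\frac1{20},\qquad \operatorname{Avg}\operatorname{dist}(\hat w,K)\le60\alpha. \tag{11}$$

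*Step 3: privacy limits correlation with each source.* The *layout* is the list of the tasks' clusters, indices, informed flags and source labels. It is independent of the means and the sources. Let $V\in\mathbb R^{J\times d}$ be any function of the layout, the means and the outputs of the uninformed tasks. We claim that, for all $c,h$,
$$\mathbb P\big(\langle V,x^{c,h}-\mu^c\rangle>\tau\|V\|\big)\le2m\sqrt\delta. \tag{12}$$

Condition on the layout and the means, and let $N_0$ be the number of tasks holding source $(c,h)$. Rerun the algorithm with an independent copy of this source in their records, keeping the original source in the event (12). Then $V$ is independent of the original source. By Hoeffding's inequality, the event has probability at most $e^{-\tau^2/2}=\delta$ in the rerun.

Apply Property 2 conditionally on all sources and the copy, and then average over them. In the actual run, the event has probability at most $e^{\epsilon N_0}(m+1)\delta$. Finally, $N_0$ is binomial with mean $4m/(kH)\le\tau^2/(8\epsilon)$. Since $e^\epsilon-1\le2\epsilon$, we have $\mathbb Ee^{\epsilon N_0}\le e^{\tau^2/4}=\delta^{-1/2}$. This proves (12).

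*Step 4: the fingerprinting inequality.* For task $i$, let $\mu_i$ and $x_i^h$ be the rows of its cluster's mean and sources at its index. Let $v(w,\mu)\in\mathbb R^d$ be Lipschitz in $\mu$, uniformly in $w$, with $\|v\|\le\varrho$. Define
$$\mathcal Dv=2\langle v,\mu\rangle-\sum_{t=1}^d(1-\mu_t^2)\frac{\partial v_t}{\partial\mu_t}.$$
For a single coordinate,
$$(1-\mu^2)\,\frac{\partial}{\partial\mu}\log\prod_{h}\frac{1+x^h\mu}2=\sum_h(x^h-\mu).$$
Given the layout and the sources, the law of the outputs does not depend on the means. Integrating by parts against the uniform prior, with vanishing boundary terms, gives for every layout
$$\mathbb E\Big\langle v(\hat w_i,\mu_i),\sum_h(x_i^h-\mu_i)\Big\rangle=\mathbb E\,\mathcal Dv(\hat w_i,\mu_i).$$

Sum over the uninformed tasks. The left side becomes $\sum_{c,h}\mathbb E\langle V^c,x^{c,h}-\mu^c\rangle$, where row $j$ of $V^c$ is the sum of $v(\hat w_i,\mu_i)$ over the uninformed tasks with cluster $c$ and index $j$.

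All indices are distinct except with probability at most $m^2/J\le\sqrt\delta$. When they are distinct, $\|V^c\|\le\varrho\sqrt{m_c}$, where $m_c$ is the number of tasks in cluster $c$. By (12), each inner product is at most $\tau\varrho\sqrt{m_c}$ except with probability $3m\sqrt\delta$. It is always at most $2m\sqrt d$. Using $\sum_c\sqrt{m_c}\le\sqrt{Lm}$, (10) and $m\le m_0$, we obtain
$$\frac{\operatorname{Avg}[\mathcal Dv]}{\sqrt d}\le\varrho H\tau\sqrt{\frac L{md}}+6HLm\sqrt\delta\le64\cdot10^{-4}+\frac6M<\frac1{50}. \tag{13}$$

*Step 5: Case I.* Take $v(w,\mu)=w$. Then $\mathcal Dv/\sqrt d=2\langle\hat w,u\rangle$. By (11) its average is at least $1/10$, contradicting (13).

*Step 6: Case II.* Here the distance term forces the outputs to be nearly parallel to $u$. Let $w_i^\perp$ be the component of $\hat w_i$ orthogonal to $u_i$. Apply (12) with $V$ having the single nonzero row $w_i^\perp$ when $i$ is uninformed and in cluster $c$, and with $V=0$ otherwise. A union bound over $(c,h)$ shows that, except with probability $2HLm\sqrt\delta\le2/M\le\alpha$, an uninformed task $i$ satisfies
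$$\langle w_i^\perp,x_i^h/\sqrt d\rangle\le\tau\|w_i^\perp\|/\sqrt d\le\alpha\|w_i^\perp\|\qquad\text{for all }h.$$
The same bound then holds for every point of $K$, whereas $\langle w_i^\perp,\hat w_i\rangle=\|w_i^\perp\|^2$. Hence $\operatorname{dist}(\hat w_i,K)\ge\|w_i^\perp\|-\alpha$, and (11) gives
$$\operatorname{Avg}\|w^\perp\|\le62\alpha.$$

Put $\zeta=\big|1-3\|u\|^2\big|$. A uniform variable $\mu$ on $[-1,1]$ has $\mathbb E[3\mu^2]=1$ and $\operatorname{Var}(3\mu^2)=4/5$, so $\mathbb E\zeta\le d^{-1/2}\le\alpha$. Put $y=\hat w-\sqrt3\,\|\hat w\|\,u$. When $\langle\hat w,u\rangle>0$,
$$\|y\|\le\Big\|\hat w-\|\hat w\|\frac u{\|u\|}\Big\|+\big|1-\sqrt3\|u\|\big|\le\sqrt2\,\|w^\perp\|+\zeta.$$
Let $E$ be the event that $\langle\hat w,u\rangle>0$ and $\|y\|\ge\varrho$. Markov's inequality gives
$$\operatorname{Avg}[\mathbf 1_E]\le(62\sqrt2+1)\alpha/\varrho\le1/100.$$

Take $v$ to be the projection of $y$ onto the centered ball of radius $\varrho$. The Jacobian of this projection is positive semidefinite almost everywhere, and is the identity when $\|y\|<\varrho$. Also, $\partial y/\partial\mu=-\sqrt{3/d}\,\|\hat w\|I$. Therefore
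$$\frac{\mathcal Dv}{\sqrt d}\ge\sqrt3\,\|\hat w\|\,(1-\|u\|^2)\,\mathbf 1\{\|y\|<\varrho\}-2\varrho.$$
The coefficient of the indicator is nonnegative. It is also at least $\sqrt3\|\hat w\|(2-\zeta)/3\ge\langle\hat w,u\rangle-\zeta$. Since $\langle\hat w,u\rangle\le1$, it follows that
$$\frac{\mathcal Dv}{\sqrt d}\ge\langle\hat w,u\rangle-\zeta-\mathbf 1_E-2\varrho.$$
The average of the right side is at least $\frac1{20}-\alpha-\frac1{100}-2\varrho>\frac1{50}$, contradicting (13). ∎

### C.7 Proof of Proposition 2

Replacing $z_i$ changes the columns $[-i]$ of at most one matrix $W(T_b)$. Their average moves by at most $2\sqrt m/B_0=t\sigma_0$, where $t=\epsilon/(2\sqrt\ell)$. Since $t^2/2+t\sqrt{2\ell}\le\epsilon$, Property 1 proves privacy.

Each task is independent of all but at most one of the tuples. By convexity, its expected risk is at most $r(G)+2/B_0+\sigma_0\sqrt d$. This gives (1) for the stated $m$.

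Finally, take $L=1$ in Section C.6. The learner finds an informed helper with probability at least $1-e^{-4}$. Its expected value of $\langle w,u\rangle$ is therefore at least $(1-e^{-4})/4>1/8$, and its expected transfer risk is at most $28\alpha$. The same problem thus proves the lower bounds for learners with a guarantee in expectation. ∎
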